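# Sharp Sampling Thresholds for Curve Clustering using B-Splines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Abraham *et al.* (2003) cluster $n$ curves by applying $k$-means to least-squares B-spline coefficients. They prove consistency when the number of measurements per curve tends to infinity before $n$ does. We determine exactly when the two can grow together. We assume $k\ge2$, fixed simple knots, degree $d\ge1$, second moments for the curves and the non-degenerate errors, and independent designs with a density bounded away from zero and infinity. With at least one interior knot and $m\to\infty$ measurements per curve, the optimal centres are consistent in probability if and only if $\kappa m-\{1-1/(2d)\}\log n-\log\log n\to+\infty$, where $\kappa$ is explicit. If this quantity tends to $-\infty$, all but a vanishing fraction of the curves fall into one cluster. We also give exact criteria for unequal numbers of measurements and for strong consistency. The proofs rest on two-sided bounds for the tail of the fitted coefficients which are uniform in $m$.

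Key words: B-splines, clustering, functional data, heavy tails, $k$-means, random design

## 1. Introduction

Curves recorded at different times cannot be clustered as ordinary vectors. Abraham *et al.* (2003) proposed to fit each curve by least squares in a common B-spline basis and to partition the coefficients by $k$-means. Their theorem 1 gives consistency of the centres in an iterated limit: the smallest number $m$ of measurements on a curve tends to infinity first, and the number $n$ of curves afterwards. Two questions remain. How many measurements does a sample of $n$ curves require, and what does the procedure return when there are too few?

One might expect any $m\to\infty$ to suffice, because the dimension is fixed and the proportion of badly fitted curves tends to zero. We show that this is true for polynomials and false as soon as there is an interior knot. In particular, the two limits cannot be exchanged. For regular random designs we obtain a necessary and sufficient condition for joint consistency, and we describe the partition when it fails. Constraining the centres, as the original theorem allows, does not remove the need for order $\log n$ measurements when the degree is at least two.

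The asymptotic results that we know for related procedures give sufficient conditions. Zambom *et al.* (2021) extend the original analysis to surfaces. Yamamoto & Terada (2024) note that curve-by-curve smoothing deteriorates on sparse data. They study a different, pooled estimator, under a condition which requires $m/\log n\to\infty$ for equally sampled curves. For the two-stage procedure, stability bounds for least squares (Cohen *et al.*, 2013) and a union bound show that a large multiple of $\log n$ is enough, but give no converse.

Two ingredients of our lower bound have known counterparts. Seifert & Gasser (1996) showed that local polynomial fits with compactly supported weights can have infinite variance under random design. The capture of a $k$-means centre by an outlier is studied by García-Escudero & Gordaliza (1999) and, for a fixed heavy-tailed law, by Blanchard *et al.* (2025). Here the heavy tail is created by the procedure and changes with $m$, so we need its exact order jointly in $m$ and in the level. The lower-tail bounds of Mourtada (2022) for sample covariance matrices do not provide it: they need a small-ball condition which locally supported bases violate.

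Section 2 explains the mechanism on an example, and section 3 fixes the notation. The results are stated in section 4 and turned into numbers of measurements in section 5. A discussion follows, and the proofs are in the appendix.

## 2. A gap in the sampling of one curve

The acidification curves of Abraham *et al.* (2003) are observed between 5800 and 70,000 s and fitted by cubic splines with seven interior knots. The first knot is $\xi_1=10{,}000$, so the first B-spline is proportional to $(\xi_1-x)_+^3$.

Suppose that the $m$ sampling times of a curve were independent and uniform, and let $\rho=60{,}000/64{,}200$. With probability of order $m\rho^m v$, exactly one time precedes $\xi_1$ and it lies within $v$ of $\xi_1$. Least squares then interpolates this measurement, error included, and the first coefficient is typically of order at least $v^{-3}$. Coefficients larger than $t$ thus have probability at least of order $m\rho^m t^{-1/3}$.

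A vector of length much larger than $\sqrt n$ contributes more to the sum of squares than all the well-fitted curves together, so $k$-means devotes a centre to it. This suggests that $n^{5/6}m\rho^m$ must be small. To obtain an exact criterion we have to account for every other way in which a design can be nearly singular.

## 3. Description of the procedure

### 3.1. Fitting the curves

Fix a degree $d\ge1$ and knots $a=\xi_0<\xi_1<\dots<\xi_{K+1}=b$, with $K\ge0$. We call $I_j=[\xi_{j-1},\xi_j]$ a *cell*. The $C^{d-1}$ splines of degree $d$ have the usual B-spline basis $B_1,\dots,B_p$, where $p=K+d+1$. The support of $B_l$ is
$$J_l=I_{\max(1,l-d)}\cup\dots\cup I_{\min(l,K+1)}.$$
The case $K=0$ is polynomial regression. The observations are
$$y^i_j=G^i(x^i_j)+\varepsilon^i_j,\qquad 1\le i\le n,\quad 1\le j\le m_i .$$
The numbers $m_i=m_i(n)$ are deterministic, and $\underline m_n=\min_{i\le n}m_i$. We make the following assumptions.

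**(H1)** The $x^i_j$ are i.i.d. with law $\nu$, whose density is bounded away from zero and infinity on $[a,b]$.

**(H2)** The $G^i$ are i.i.d. continuous random functions with $\mathbb E\sup_x G^i(x)^2<\infty$. The errors are i.i.d. with mean zero and variance in $(0,\infty)$. Curves, design and errors are independent.

Let $X^i=(B_l(x^i_j))_{j,l}$ and $\hat\beta^i=\{(X^i)'X^i\}^{-1}(X^i)'y^i$. When the inverse does not exist we set $\hat\beta^i=0$. The large coefficients behind our negative results all come from designs for which it does exist.

### 3.2. Clustering

Let $\beta^i$ be the coefficient vector of the $L^2(\nu)$ projection of $G^i$ on the spline space, and let $\mu$ be its law.

**(H3)** We have $k\ge2$, and the support of $\mu$ contains at least $k$ points.

The condition on the support is equivalent to assumption (A1) of Abraham *et al.* (2003). Put
$$u(z)=\int\operatorname{dist}(\beta,z)^2\,\mu(d\beta).$$
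For $j\le k$, let $\mathcal Z_j$ be the set of minimizers of $u$ among sets of at most $j$ points. With $h$ the Hausdorff metric, write
$$\Delta_j(z)=\inf_{z^\star\in\mathcal Z_j}h(z,z^\star),\qquad \Delta=\Delta_k .$$
We use the whole set of minimizers because the uniqueness asserted in proposition 1 of that paper can fail, for instance when $\mu$ is standard Gaussian.

The estimator $\hat z_n$ is any measurable minimizer of $\sum_i\operatorname{dist}(\hat\beta^i,z)^2$ among sets of at most $k$ points. Clusters are formed by assigning each curve to a nearest centre. *Consistency* means that $\Delta(\hat z_n)\to0$.

## 4. Joint consistency of *k*-means clustering

Assumptions (H1)–(H3) are in force throughout. All numbers of measurements are at least a constant $m_0$ which depends only on $d$ and $K$. Positive constants $c,C$ may depend on the model, but not on $m$, $n$ or $t$.

For $S\subset\{1,\dots,p\}$ let $J_S=\bigcup_{l\in S}J_l$. A *run* is a set of consecutive indices. Define
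$$\rho_r=\max\{1-\nu(J_S): S\text{ is a run of length }r\},\qquad 1\le r\le K .$$
This is the largest probability that one sampling point misses $r$ consecutive B-splines. For $t\ge1$, set
$$\psi_m(t)=t^{-1/d}\sum_{r=1}^K m^r\rho_r^m(1+\log t)^{r-1},\qquad \Psi_n(t)=\sum_{i=1}^n\psi_{m_i}(t).$$

**Proposition 1**
*Let $\hat\beta$ be fitted from $m$ measurements. For all $m\ge m_0$ and $t\ge1$,*
$$c\,\psi_m(t)\le P(\|\hat\beta\|>t)\le C\{\psi_m(t)+t^{-2}\}.$$

The term $t^{-2}$ allows for the tails of the curves and errors themselves. The term $r=1$ corresponds to section 2. The others come from chains of $r$ isolated measurements, each amplifying the error of its neighbour. The longest chain dominates for fixed $m$ and large $t$, and the shortest when $m$ is of order $\log t$.

**Theorem 1**

*(i) Suppose that $\underline m_n\to\infty$. Then $\hat z_n$ is consistent in probability if and only if $\Psi_n(\sqrt n)\to0$.*

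*(ii) Suppose that $\underline m_n\to\infty$ and that $\Psi_n(\sqrt n)$ is bounded away from zero and infinity. Fix $j\in\{0,\dots,k-1\}$ and $\delta>0$. With probability bounded away from zero for large $n$, there are $j$ clusters of one curve each, and the set $z$ of the other centres satisfies $\Delta_{k-j}(z)\le\delta$.*

*(iii) Suppose that $\Psi_n(\sqrt n)\to\infty$. Then $\Delta(\hat z_n)\to\infty$ in probability, and the largest cluster contains $n-o_P(n)$ curves.*

If $K\ge1$, part (iii) applies to every fixed $m\ge m_0$. Letting $n$ grow first therefore produces a trivial partition, however large $m$ is and however well the true groups are separated. If $K=0$, then $\Psi_n=0$ and any $\underline m_n\to\infty$ suffices.

For almost sure convergence we use the sampling scheme of Abraham *et al.* (2003). Each curve carries an infinite sequence of measurements, of which the first $m_i(n)$ are available at stage $n$.

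**Theorem 2**
*Suppose that each $m_i(n)$ is non-decreasing in $n$ and that $\underline m_n\to\infty$. Then $\hat z_n$ is strongly consistent if and only if*
$$\sum_{n\ge1}\psi_{m_n(n)}(\sqrt n)<\infty .$$
*If the series diverges, then $\limsup_n\Delta(\hat z_n)=\infty$ a.s.*

The original theorem restricts the centres to $M_n$, where $(M_n)$ is any increasing sequence of convex compact sets with union $\mathbb R^p$. We call such a sequence *admissible*. In practice one also replaces the global minimum by a local one (Hartigan & Wong, 1979). The next result limits what can be gained in either way.

**Theorem 3**
*Suppose that $\underline m_n\to\infty$.*

*(i) Restrict the centres to the ball of radius $R_n\to\infty$ about the origin, and let $L_n=\max(\sqrt n,n/R_n)$. Consistency in probability implies $\Psi_n(L_n)\to0$. The converse holds if $d\ge2$, and also if $R_n\ge\sqrt n$ for all $n$.*

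*(ii) The condition $\Psi_n(n)\to0$ is necessary for consistency in probability under any admissible constraint. It is also necessary for any rule whose centres are the class means of a partition of $\hat\beta^1,\dots,\hat\beta^n$.*

*(iii) If $d\ge2$ and $\Psi_n(n)\to0$, some admissible constraint gives consistency in probability.*

Part (ii) covers the algorithms of Lloyd and of Hartigan and Wong from any starting point. It even covers a rule which is told the true classes.

## 5. How many measurements are needed?

For $K\ge1$, put
$$\kappa=-\log\rho_1=-\log\{1-\min_l\nu(J_l)\},\qquad m_n^*(\theta)=\frac{\theta\log n+\log\log n}{\kappa}.$$

**Corollary 1**
*Let $K\ge1$ and $\theta=1-1/(2d)$, and let every curve have $m=m(n)\to\infty$ measurements.*

*(i) The estimator $\hat z_n$ is consistent in probability if and only if $m-m_n^*(\theta)\to+\infty$. Theorem 1(ii) applies if this difference is bounded, and theorem 1(iii) applies if it tends to $-\infty$.*

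*(ii) If $m(n)$ is non-decreasing and $\kappa m=\theta\log n+2\log\log n+\gamma\log\log\log n+O(1)$, then $\hat z_n$ is strongly consistent if and only if $\gamma>1$.*

*(iii) If $d\ge2$, some admissible constraint gives consistency in probability if and only if $m-m_n^*(1-1/d)\to+\infty$.*

Return to the knots of the acidification study, with a uniform random design. The smallest support is the first cell, so $\kappa=\log1.07$. The threshold in (i) is about $12.3\log n+14.8\log\log n$, and the best constraint lowers the leading constant only to about $9.9$. Seven equidistant knots would give the leading constant $6.2$ in (i). For $n=148$, $m_n^*(5/6)$ is about 85, well below the roughly 224 measurements per curve in that study. This last comparison is only indicative, since the results are asymptotic.

Unequal sampling can be far more damaging. Suppose that $N_n$ of the curves have a fixed number $m\ge m_0$ of measurements. With $d=3$ and $K=7$ we have $\Psi_n(\sqrt n)\ge cN_n n^{-1/6}(\log n)^6$. Thus $n^{1/6}$ such curves make the partition collapse asymptotically, however densely the others are observed.

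## 6. Discussion

Abraham *et al.* (2003) prefer B-splines to polynomials partly for the robustness that local support provides. Under independent random designs, local support also has a cost. A basis function can be seen by a single measurement, and this has positive probability for every $m\ge m_0$. The theorems above quantify that cost for clustering.

The obstruction lies in the unpenalized fit, and a ridge term removes it, as in Seifert & Gasser (1996). Let $\tilde\beta=(X'X+I)^{-1}X'y$. Then
$$\tilde\beta-\beta=(X'X+I)^{-1}\{X'(y-X\beta)-\beta\},\qquad \|\tilde\beta\|\le\|y\|.$$
Use the first relation when the smallest eigenvalue of $X'X$ is at least $c_0m$, and the second otherwise. Lemma 2(i) below gives $\mathbb E\|\tilde\beta-\beta\|^2\le C/m$. By lemma 5, $k$-means on these coefficients is consistent in probability whenever $\underline m_n\to\infty$.

We have not treated multiple knots, a growing number of knots, or design densities which vanish. For $d=1$ and $R_n<\sqrt n$, theorem 3 gives only a necessary condition.

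## Appendix

Put $\ell(t)=1+\log t$, $N_0=(4d+1)(d+1)$ and $m_0=p+(K+1)N_0$. Almost surely the design points are distinct and avoid the knots, and we assume this from now on.

We use the following standard facts (De Boor, 1978).

- The $B_l$ are non-negative, sum to one, and are positive in the interior of their supports.
- The $d+1$ B-splines which do not vanish on a cell form a basis of the polynomials of degree at most $d$ on it.
- For $j\le K$, $B_j$ is a positive multiple of $(\xi_j-x)^d$ on $I_j$.
- For $a<t_1<\dots<t_r<b$, the matrix $(B_{l+j'}(t_j))_{1\le j,j'\le r}$ is non-singular if and only if its diagonal entries are non-zero (Schoenberg & Whitney, 1953).

A run $S$ with $J_S\ne[a,b]$ satisfies $\max S\le K$ or $\min S\ge d+2$, so its length is at most $K$. Deleting its largest index in the first case, or its smallest in the second, strictly shrinks $J_S$. Hence
$$1>\rho_1>\dots>\rho_K>0. \tag{1}$$
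In particular $\sup_m\psi_m(t)\to0$ as $t\to\infty$. We also have, for $x,t\ge1$,
$$x^{-1/d}\psi_m(t)\le\psi_m(xt)\le x^{-1/d}\ell(x)^K\psi_m(t). \tag{2}$$

## Appendix 1: Proof of proposition 1

We omit the index $i$ and write $e=\hat\beta-\beta$. The first lemma is a classical sublevel estimate (see Carbery *et al.*, 1999, for more general ones).

**Lemma 1**
*Let $Q$ be a non-zero polynomial in $r$ variables, of degree at most $D$ in each. If $x_1,\dots,x_r$ are independent with bounded densities, then $P(|Q|\le1/t)\le C_Q\,t^{-1/D}\ell(t)^{r-1}$ for $t\ge1$.*

*Proof.* Almost surely $Q=Q_0Q_1$, where $Q_0(x_1,\dots,x_{r-1})$ is the leading coefficient in $x_r$ and $Q_1$ is monic in $x_r$. If $|Q_1|\le s<1$, then $x_r$ is within $s^{1/D}$ of a root of $Q_1$. Given the other variables, this has probability at most $Cs^{1/D}$. So $-\log|Q_1|$ is conditionally dominated by a constant plus $D$ times a standard exponential variable. By induction, $-\log|Q|$ is dominated by a constant plus $D$ times a Gamma$(r,1)$ variable, whose tail gives the result. ∎

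Let $T$ be a non-empty union of cells. Draw $m\ge1$ points from $\nu(\cdot\mid T)$, and let $X$ be the matrix of values of those B-splines which do not vanish identically on $T$. Let $\lambda^2$ be the smallest eigenvalue of $X'X$, and note that $\lambda^2\le m$.

Call the design *redundant* if $X$ has full column rank after the deletion of any one row. Call it *rich* if each of these B-splines has in its support a cell containing at least $N_0$ points, and *poor* otherwise. Let $\mathcal A$ record the cell of each point. Given $\mathcal A$, every minor of $X$ is a polynomial of degree at most $d$ in each point, so it is either identically zero or almost surely non-zero. Thus rank and redundancy are almost surely determined by $\mathcal A$.

Fix numbers $\alpha_0,\alpha$ with
$$1/d<\alpha_0<\alpha<(p+1)/(pd)\le3/2 .$$

**Lemma 2**
*There is $c_0>0$ such that, for all $m\ge1$:*

*(i) $P(\lambda^2<c_0m)\le Ce^{-cm}$;*

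*(ii) $\mathbb E(\lambda^{-4}\mid\mathcal A)\le C$ on rich designs;*

*(iii) $\mathbb E(\lambda^{-\alpha}\mid\mathcal A)\le C$ on redundant designs;*

*(iv) $\mathbb E\{(\sqrt m/\lambda)^{\alpha_0};\ \text{redundant}\}\le C$.*

*Proof.* The matrix $\mathbb E X'X/m$ is positive definite, so (i) follows from Hoeffding's inequality applied to each entry.

Let $p'\le p$ be the number of columns. Since the entries are bounded, $\lambda\ge c|Q|$ for every minor $Q$ of order $p'$. Condition on $\mathcal A$, and suppose that there are $q$ non-zero such minors, with each row used by at most $q'$ of them. Their product has degree at most $q'd$ in each variable, and its modulus is at most $C\lambda^q$. Lemma 1 gives
$$P(\lambda\le1/t\mid\mathcal A)\le Ct^{-q/(q'd)}\ell(t)^{qp}. \tag{3}$$
For bounded $q$, only finitely many products occur up to relabelling of the points. The constant is therefore uniform in $m$ and $\mathcal A$.

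For a rich design, take $d+1$ points from each cell containing at least $N_0$. These rows have full column rank, and the selection can be made $4d+1$ times disjointly. So (3) holds with $q=4d+1$ and $q'=1$, which proves (ii).

For a redundant design, choose one non-zero minor and, for each of its rows, another which avoids that row. No row is used by all of them. So (3) holds with $q=p'+1$ and $q'=p'$, which proves (iii).

In (iv), the integrand is bounded on $\{\lambda^2\ge c_0m\}$. By Hölder's inequality, (i) and (iii), the complement contributes at most $Cm^{\alpha_0/2}e^{-cm(1-\alpha_0/\alpha)}$. ∎

We return to $T=[a,b]$ and $m\ge m_0$. Call a design *fragile* if it has full column rank but is not redundant.

**Lemma 3**
*For $t\ge1$, $P(\text{fragile},\ \|e\|>t)\le C\psi_m(t)$.*

*Proof. Step 1: the structure of a fragile design.* We use a decomposition of the type of Dulmage & Mendelsohn (1958). Let $N(S)$ be the number of points in $J_S$. Then $X$ has full column rank if and only if
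$$N(S)\ge|S|\quad\text{for all }S. \tag{4}$$
Necessity is clear. For sufficiency, Hall's theorem assigns distinct points to the supports. These points can be put in increasing order, because both endpoints of $J_l$ are non-decreasing in $l$. The Schoenberg–Whitney theorem then applies.

Assume (4), and call $S$ *tight* if $N(S)=|S|$. Since $N(S\cup S')\le N(S)+N(S')-N(S\cap S')$, a union of tight sets is tight. Let $S$ be the largest tight set, and $r=|S|$. Deleting a point outside $J_S$ preserves (4). Hence $S\ne\emptyset$ for a fragile design. As $m>p$, the union $T$ of the cells outside $J_S$ is non-empty.

By (4), no $l\notin S$ has $J_l\subset J_S$. So the B-splines which do not vanish identically on $T$ are exactly those indexed by $S^c$. After reordering,
$$X=\begin{pmatrix}A&A_*\\0&X_T\end{pmatrix}, \tag{5}$$
where $A$ is a non-singular $r\times r$ matrix. Deleting a point of $T$ preserves the rank of $X$, so $X_T$ is redundant.

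Split $S$ into maximal runs $S_1,\dots,S_g$, of lengths $r_1,\dots,r_g\le K$. The sets $J_{S_j}$ are disjoint, since otherwise an index $l\notin S$ between two runs would have $J_l\subset J_S$. By (4), $J_{S_j}$ contains exactly $r_j$ points. Thus $A$ is block diagonal, with square blocks $A_1,\dots,A_g$.

*Step 2: the size of the coefficients.* Under (5), the least-squares solution is
$$\hat\beta_{S^c}=(X_T'X_T)^{-1}X_T'y_T,\qquad \hat\beta_S=A^{-1}(y_A-A_*\hat\beta_{S^c}), \tag{6}$$
where $y_A$ and $y_T$ are the two blocks of $y$. Put $Z=\sqrt{m-r}/\lambda(X_T)\ge1$ and $W_j=|\det A_j|^{-1}\ge1$. By (H2) and (6),
$$\mathbb E(\|e\|^2\mid x_1,\dots,x_m)\le CZ^2\max_jW_j^2 .$$
As $\alpha_0<2$, it follows that
$$P(\|e\|>t\mid x_1,\dots,x_m)\le C\sum_j\min\{1,(ZW_j/t)^{\alpha_0}\}.$$

*Step 3: integration.* Fix $S$. There are at most $m^r$ choices of the points in $J_S$, and the others all fall in $T$ with probability $\nu(T)^{m-r}$. Condition on such a choice and on the cells of the $r$ chosen points. The other points are then i.i.d. with law $\nu(\cdot\mid T)$ and independent of $A$. Integrating over them on the event that $X_T$ is redundant, lemma 2(iv) bounds the $j$th term by $C\min\{1,(W_j/t)^{\alpha_0}\}$. By lemma 1 and $\alpha_0>1/d$,
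$$\mathbb E\min\{1,(W_j/t)^{\alpha_0}\}=\alpha_0t^{-\alpha_0}\int_0^ts^{\alpha_0-1}P(W_j>s)\,ds\le Ct^{-1/d}\ell(t)^{r_j-1}.$$
The contribution of $S$ is therefore at most
$$Cm^r\nu(T)^m\,t^{-1/d}\sum_j\ell(t)^{r_j-1}.$$
If $g=1$, then $\nu(T)\le\rho_r$. If $g\ge2$, then $\nu(T)<\rho_{r_j}$ strictly, so $m^r\nu(T)^m\le Cm^{r_j}\rho_{r_j}^m$. Summing over the finitely many $S$ completes the proof. ∎

**Lemma 4**
*We can write $\|e\|=U_m+V_m$, with $U_m,V_m\ge0$, $U_mV_m=0$ and $V_m\notin(0,1]$, so that for $M,m\ge m_0$, $t\ge1$ and $q>1/d$,*
$$\mathbb E\sup_{m\ge M}U_m^2\le C/M,\qquad \mathbb E\min\{1,(V_m/t)^q\}\le C_q\,\psi_m(t). \tag{7}$$

*Proof.* Let $V_m=\|e\|\,1\{\text{poor},\ \|e\|>m^\omega\}$, where $\omega$ is a large constant, and let $U_m=\|e\|-V_m$. If $K=0$, no design is poor. If $K\ge1$, a poor design has at most $(d+1)N_0$ points in some $J_l$, so
$$P(\text{poor})\le Cm^{(d+1)N_0}\rho_1^m. \tag{8}$$
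Note also that $\mathbb E(\|e\|^2\mid x_1,\dots,x_m)\le Cm/\lambda^2$ when $X$ has full column rank, and that $e=-\beta$ otherwise.

On redundant or rank-deficient designs, lemma 2(iii) thus gives $\mathbb E(\|e\|^\alpha\mid\mathcal A)\le Cm$. Their contribution to $P(V_m>t)$ is at most
$$Cm\,P(\text{poor})\max(t,m^\omega)^{-\alpha}\le Cm^{1-\omega(\alpha-1/d)}P(\text{poor})\,t^{-1/d}.$$
By (8), this is at most $C\psi_m(t)$ for $\omega$ large enough. With lemma 3 we obtain $P(V_m>t)\le C\psi_m(t)$ for $t\ge1$. Since $V_m\notin(0,1]$, (2) yields
$$P(V_m>s)\le C(t/s)^{1/d}\psi_m(t),\qquad 0<s\le t .$$
Integrating against $qs^{q-1}t^{-q}\,ds$ gives the second bound in (7).

For $U_m$ we consider three events which cover all cases. On $\{\lambda^2\ge c_0m\}$,
$$\|e\|\le c_0^{-1}\|m^{-1}X'(y-X\beta)\|.$$
Given $G$, the vector on the right is an average of i.i.d. vectors, which are centred because $\beta$ is an $L^2(\nu)$ projection. These averages form a reverse martingale. Doob's inequality bounds the expected supremum of their squared norms over $m\ge M$ by $C/M$.

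On rich designs with $\lambda^2<c_0m$, the Cauchy–Schwarz inequality and lemma 2(i)–(ii) bound the contribution to $\mathbb EU_m^2$ by $Cme^{-cm}$. On poor designs the contribution is at most $m^{2\omega}P(\text{poor})$. Both have sum at most $C/M$ over $m\ge M$. ∎

*Proof of proposition 1.* The upper bound follows from $\|\hat\beta\|\le\|\beta\|+U_m+V_m$, (7) and Markov's inequality.

For the lower bound, fix $r\le K$ and a run $S$ attaining $\rho_r$. After a reflection of $[a,b]$ if necessary, $S=\{l-r+1,\dots,l\}$ with $l\le K$. No other B-spline is supported in $J_S$. Otherwise a longer run would have the same support, contradicting (1) or the bound $K$ on its length. Let $T$ be the union of the cells outside $J_S$.

Consider designs with exactly $r$ points in $J_S$, located at $\xi_j-v_j$ for $j\in S$, where $0<v_j<\delta$ and $\delta$ is small. Require also at least $d+1$ points in each cell of $T$. Then (5) and (6) hold. The matrix $A$ is triangular, and its determinant is a positive multiple of $\prod_jv_j^d$.

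Delete the last row and the first column of $A$. At $v=0$, the resulting matrix has diagonal entries $B_{j+1}(\xi_j)>0$. It is non-singular by the Schoenberg–Whitney theorem, so its determinant is bounded away from zero if $\delta$ is small. (For $r=1$ this determinant is 1.) By Cramer's rule and (6), the error at $\xi_l-v_l$ enters $\hat\beta_{l-r+1}$ with a coefficient of modulus at least $c\prod_jv_j^{-d}$.

The errors are non-degenerate, so there is $\eta>0$ such that $P(|\varepsilon-x|>\eta)\ge\eta$ for every real $x$. Condition on the curve, the design and the other errors. Then $\|\hat\beta\|>t$ with probability at least $\eta$, provided that $\prod_jv_j\le c't^{-1/d}$ for a small constant $c'$.

The set of such $v\in(0,\delta)^r$ has volume at least $ct^{-1/d}\ell(t)^{r-1}$. There are at least $cm^r$ ordered choices of the $r$ points, and they give disjoint events. The other points fall in $T$, with at least $d+1$ in each cell, with probability at least $c\rho_r^m$. Hence
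$$P(\|\hat\beta\|>t)\ge c\,m^r\rho_r^m\,t^{-1/d}\ell(t)^{r-1}.$$
Taking the maximum over $r$ completes the proof. ∎

## Appendix 2: Proofs of the theorems

Write $U_i,V_i$ for the variables of lemma 4 attached to curve $i$, and $W_2$ for the quadratic Wasserstein distance. The empirical law of $\beta^1,\dots,\beta^n$ converges to $\mu$ in $W_2$ a.s., because it converges weakly and its second moment converges. The next lemma is standard (cf. Pollard, 1982).

**Lemma 5**
*Let $j\le k$. The set $\mathcal Z_j$ is non-empty, and its members lie in a common ball. For every $\delta>0$ there is $\eta>0$ with the following property. If $W_2(\mu',\mu)\le\eta$, $\operatorname{card}z\le j$, and*
$$\int\operatorname{dist}(\cdot,z)^2d\mu'\le\int\operatorname{dist}(\cdot,z^\star)^2d\mu'+\eta$$
*for some $z^\star\in\mathcal Z_j$, then $\Delta_j(z)\le\delta$.*

*Proof.* From a minimizing sequence for $u$, extract a subsequence along which each centre converges or goes to infinity. By Fatou's lemma, the finite limits form an optimal set. This set has $j$ points, since by (H3) a smaller set is improved by adding a point of the support. So no centre escapes, and every minimizing sequence has a subsequence converging to a member of $\mathcal Z_j$. This gives the first assertion.

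The square root of the cost of any $z$ is 1-Lipschitz in the measure for $W_2$. Sets satisfying the hypotheses with $\eta\to0$ therefore form a minimizing sequence, which gives the second assertion. ∎

**Lemma 6**
*Let $z$ minimize $\sum_i\operatorname{dist}(\hat\beta^i,z)^2$ among subsets of $M$ with at most $k$ points, and suppose that $z$ lies in the interior of $M$. Each centre with a non-empty cluster is the mean of that cluster. For all $i$, all $w\in M$ and all distinct $\zeta,\zeta'\in z$,*
$$\operatorname{dist}(\hat\beta^i,z)^2-\|\hat\beta^i-w\|^2\le n\|\zeta-\zeta'\|^2 .$$
*If $\operatorname{card}z<k$, the left side is at most zero.*

*Proof.* A centre different from its cluster mean could be improved by a small move towards it. Consequently, reassigning the cluster of $\zeta$ to $\zeta'$ raises the cost by at most $n\|\zeta-\zeta'\|^2$. Replacing $\zeta$ by $w$ and assigning $\hat\beta^i$ to $w$ then lowers the cost by at least the left side. Optimality gives the inequality. If $\operatorname{card}z<k$, we simply add $w$. ∎

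*Proof of theorems 1(i) and 3(i).* We allow $R_n=\infty$, which gives theorem 1(i).

*Necessity.* Fix $R\ge1$, and take $n$ so large that $n/L_n=\min(\sqrt n,R_n)\ge4R$. We claim that
$$\max_{\zeta\in\hat z_n}\|\zeta\|\le R\quad\Longrightarrow\quad\max_i\|\hat\beta^i\|\le8R^2L_n. \tag{9}$$
Suppose that the left side holds and that $x=\|\hat\beta^i\|>8R^2L_n$. Put $s=\min(R_n,x)\ge n/L_n$ and $w=s\hat\beta^i/x$. Then
$$\operatorname{dist}(\hat\beta^i,\hat z_n)^2-\|\hat\beta^i-w\|^2\ge(x^2-2Rx)-(x^2-sx)\ge sx/2>4R^2n,$$
which contradicts lemma 6.

By (9), independence, proposition 1 and (2), all centres have norm at most $R$ with probability at most $\exp\{-c_R\Psi_n(L_n)\}$. For large $R$, consistency makes this probability tend to one. Hence $\Psi_n(L_n)\to0$.

*Sufficiency.* By (7), $n^{-1}\sum_iU_i^2\to0$ in probability. Passing to subsequences, it is enough to treat two cases.

If $R_n\ge\sqrt n$, then (7) with $q=2$ gives $\mathbb E\sum_i\min(1,V_i^2/n)\le C\Psi_n(\sqrt n)\to0$. So $n^{-1}\sum_i\|\hat\beta^i-\beta^i\|^2\to0$ in probability. The members of $\mathcal Z_k$ eventually satisfy the constraint, and lemma 5 applies to the empirical law of the $\hat\beta^i$.

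If $R_n<\sqrt n$ and $d\ge2$, then (7) with $q=1$ gives $(R_n/n)\sum_iV_i\to0$ in probability. Let $\check\beta^i=\hat\beta^i$ if $V_i=0$, and $\check\beta^i=\beta^i$ otherwise. Then $\|\check\beta^i-\beta^i\|=U_i$ and $\|\check\beta^i-\hat\beta^i\|=V_i$. For $z$ in the constraint ball, the function $y\mapsto\operatorname{dist}(y,z)^2-\|y\|^2$ is $2R_n$-Lipschitz. So $\hat z_n$ minimizes the average cost of the $\check\beta^i$ over that ball up to $4(R_n/n)\sum_iV_i$. Lemma 5 applies to their empirical law. ∎

The other parts of theorem 1 need large coefficients which are far from one another. By proposition 1 and (2), there is a constant $\Lambda\ge2$ such that the shells $\mathcal H(s)=\{y:s<\|y\|\le\Lambda s\}$ satisfy
$$\sum_iP\{\hat\beta^i\in\mathcal H(s)\}\ge c\Psi_n(s)-Cn/s^2,\qquad s\ge1. \tag{10}$$
The shells $\mathcal H((3\Lambda)^ls)$, $l=0,1,\dots$, are at mutual distance at least $2s$.

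*Proof of theorem 1(ii).* Let $\mathcal H_l=\mathcal H((3\Lambda)^lH\sqrt n)$ for $1\le l\le j$, where $H$ is a large constant. By (2) and (10),
$$\sum_iP(\hat\beta^i\in\mathcal H_l)\ge cH^{-1/d}-CH^{-2}>0,$$
while the individual terms tend to zero uniformly. For small $\tau\in(0,1)$, let
$$F_i=\{V_i\le\tau\sqrt n,\ \|\beta^i\|+U_i\le\tau\sqrt n\}.$$
By (7), $\sum_iP(F_i^c)$ is bounded and $\max_iP(F_i^c)\to0$.

For distinct $i_1,\dots,i_j$, consider the event that $\hat\beta^{i_l}\in\mathcal H_l$ for each $l$ and that $F_i$ holds for all other curves, which we call *ordinary*. These events are disjoint. By independence and the preceding estimates, their union has probability bounded away from zero.

Conditionally on any one of these events, (7) and (2) bound the expected sum of $V_i^2$ over the ordinary curves by
$$C\tau^2n\,\Psi_n(\tau\sqrt n)\le C\tau^{2-1/d}n .$$
With conditional probability at least $1/2$, the sum is at most twice this bound. Moreover $n^{-1}\sum_iU_i^2\to0$ in probability. Deleting any $j$ of the $\beta^i$ does not affect their convergence in $W_2$, because $\max_{i\le n}\|\beta^i\|^2/n\to0$ a.s. So for any $\eta\in(0,1)$ and $\tau$ small enough, the following has probability bounded away from zero: one of the events above occurs, and the empirical law of the ordinary $\hat\beta^i$ is within $\eta$ of $\mu$.

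In this case, take as centres the origin and the $j$ exceptional vectors. Their total cost is at most $C_1n$, where $C_1$ depends only on $\mu$. Every $\hat\beta^i$ is therefore within $\sqrt{C_1n}$ of $\hat z_n$. If $H>2\sqrt{C_1}+2$, each exceptional curve is alone in its cluster. The other centres must then be optimal for the ordinary curves among sets of at most $k-j$ points. Lemma 5, with $\eta$ chosen from $\delta$, concludes the proof. ∎

*Proof of theorem 1(iii).* The function $\Psi_n$ is continuous and vanishes at infinity. For large $n$ we can thus choose $t_n\ge\sqrt n$ with
$$\Psi_n(t_n)=\min\{\Psi_n(\sqrt n)^{1/2},\,n^{1/8}\}.$$
Then $\Psi_n(t_n)\to\infty$, and $t_n/\sqrt n\to\infty$ by (2).

By (10), (2) and independence, with probability tending to one each shell $\mathcal H((3\Lambda)^lt_n)$, $0\le l\le k$, contains some $\hat\beta^i$. Two of these $k+1$ vectors share a centre, so
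$$D_n:=\max_i\operatorname{dist}(\hat\beta^i,\hat z_n)\ge t_n .$$
Apply lemma 6 with $w$ equal to a vector attaining this maximum. There are then $k$ centres, and
$$\|\zeta-\zeta'\|\ge D_n/\sqrt n\quad\text{for all distinct }\zeta,\zeta'\in\hat z_n. \tag{11}$$
Hence $\Delta(\hat z_n)\to\infty$ in probability.

Next let $Y_n=\sum_i\min(1,\|\hat\beta^i\|/t_n)$. By Hölder's inequality and (7) with $q=3/2$,
$$\mathbb EY_n\le Cn/t_n+Cn^{1/3}\Psi_n(t_n)^{2/3}=o(\sqrt n).$$
Fix $\delta>0$. With probability tending to one, $D_n\ge t_n$ and $Y_n<\delta\sqrt n/6$. On this event, a cluster of at least $\delta n$ curves contains a vector of norm at most $t_n$. All its members then have norm at most $3D_n$, so they satisfy
$$\|\hat\beta^i\|\le3D_n\min(1,\|\hat\beta^i\|/t_n).$$
Its centre, being their mean, has norm at most $3D_nY_n/(\delta n)<D_n/(2\sqrt n)$. By (11), there cannot be two such clusters. The largest cluster therefore has at least $(1-k\delta)n$ members. ∎

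*Proof of theorem 2.* Suppose that the series diverges, and fix an integer $R\ge1$. Consider the event that the coefficient vector of curve $n$, fitted at stage $n$, has norm larger than $8R^2\sqrt n$. These events concern different curves, so they are independent. By proposition 1, (2) and the Borel–Cantelli lemma, infinitely many occur a.s. Since $R$ is arbitrary, (9) gives $\limsup_n\Delta(\hat z_n)=\infty$ a.s.

Suppose now that the series converges. Write $U_{i,m},V_{i,m}$ for the variables of curve $i$ with $m$ measurements. For every $M\ge m_0$, the strong law and (7) give
$$\limsup_n\frac1n\sum_{i\le n}U_{i,m_i(n)}^2\le\mathbb E\sup_{m\ge M}U_m^2\le C/M\quad\text{a.s.},$$
so this limit is zero.

Let $\bar V_i=\sup_{m\ge m_i(i)}V_{i,m}$. It is finite a.s., since $\sum_mP(V_m>0)\le C\sum_m\psi_m(1)<\infty$. For $0<\rho<1$ we have $\sum_{m\ge M}m^r\rho^m\le CM^r\rho^M$. Hence
$$\mathbb E\min(1,\bar V_i^2/i)\le C\sum_{m\ge m_i(i)}\psi_m(\sqrt i)\le C\psi_{m_i(i)}(\sqrt i).$$
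It follows that $\sum_i\bar V_i^2/i<\infty$ a.s., and Kronecker's lemma gives $n^{-1}\sum_{i\le n}\bar V_i^2\to0$. Thus $n^{-1}\sum_i\|\hat\beta^i-\beta^i\|^2\to0$ a.s., and lemma 5 applies. ∎

*Proof of theorem 3(ii) and (iii).* An admissible sequence eventually contains the vertices of any given simplex, and hence any given ball. By lemma 6, a consistent constrained minimizer therefore includes the means of all its non-empty clusters, with probability tending to one. In both cases of (ii), the overall mean $n^{-1}\sum_i\hat\beta^i$ is then a convex combination of the centres. So there is $R\ge1$ such that its norm is at most $R$ with probability tending to one.

Let $(\hat\beta^i_*)$ be an independent copy of $(\hat\beta^i)$. Lévy's inequality for independent symmetric vectors gives
$$P\Big(\max_i\|\hat\beta^i-\hat\beta^i_*\|>2Rn\Big)\le2P\Big(\Big\|\sum_i(\hat\beta^i-\hat\beta^i_*)\Big\|>2Rn\Big)\to0 .$$
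By independence,
$$\sum_iP(\|\hat\beta^i\|>3Rn)\,P(\|\hat\beta^i_*\|\le Rn)\to0 .$$
By proposition 1, the second factors tend to one uniformly, and hence $\Psi_n(3Rn)\to0$. By (2), $\Psi_n(n)\to0$.

For (iii), let $R_n\ge1$ increase to infinity so slowly that $R_n^{1/d}\Psi_n(n)\to0$. By (2), $\Psi_n(L_n)\le R_n^{1/d}\Psi_n(n)$, and part (i) applies. ∎

*Proof of corollary 1.* Take $t=\sqrt n$ or, when $d\ge2$, $t=n$, and define $\theta>0$ by $nt^{-1/d}=n^\theta$. Write $m=m_n^*(\theta)+x_n$. The term $r=1$ of $\Psi_n(t)$ equals
$$n^\theta me^{-\kappa m}=\frac{m}{\log n}\,e^{-\kappa x_n}.$$
This expression decreases in $m$ for $m\ge1/\kappa$. For fixed $x_n=x$ it tends to $(\theta/\kappa)e^{-\kappa x}$. Hence it tends to zero if and only if $x_n\to+\infty$. It is bounded away from zero and infinity if $x_n$ is bounded, and it tends to infinity if $x_n\to-\infty$.

The ratio of the $r$th term to the first is $\{m\ell(t)\}^{r-1}(\rho_r/\rho_1)^m$. By (1), it tends to zero for $r\ge2$ whenever $m\ge c\log n$. Parts (i) and (iii) now follow from theorems 1 and 3.

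In part (ii), $\psi_m(\sqrt n)$ is of exact order $1/\{n\log n\,(\log\log n)^\gamma\}$. This is summable if and only if $\gamma>1$, and theorem 2 applies. ∎
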